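# Extended states at almost every energy for the normalized Laplacian of the Pólya–point graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** The limiting spectral measure of the normalized Laplacian of the Barabási–Albert graph is the averaged spectral measure of an operator $L_\infty$ on the Pólya–point graph. We show that $L_\infty$ has no mobility edge. For every out-degree $m\ge2$, almost surely, its spectrum and its absolutely continuous spectrum both equal $[1-\rho,1+\rho]$, where $\rho=2\sqrt m/(m+1)$. Outside a deterministic closed set of Lebesgue measure zero, the spectrum is purely absolutely continuous and the limiting measure has a continuous positive density. We do not exclude singular spectrum inside that null set. The proof is non-perturbative. It combines a deterministic growth inequality for solutions of the eigenvalue equation with Fourier decay of Furstenberg measures.

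## 1. Introduction

### 1.1 Motivation: does normalization remove localization?

Kharouf [Kh] proved that the empirical spectral distribution of the normalized Laplacian of a Barabási–Albert graph converges to a deterministic measure $\mu$. Its Stieltjes transform is the expected root Green function of an operator $L_\infty$ on the Pólya–point graph. That paper contrasts the normalized Laplacian with the adjacency matrix, whose leading eigenvectors localize at hubs [MV].

This contrast raises a question about the Green function before averaging. Dividing by the degrees makes the operator bounded, but the tree remains strongly disordered. Does $L_\infty$ still have a localized phase, for instance near its spectral edges or for small $m$?

### 1.2 Extended states on random trees

Absolutely continuous spectrum at weak disorder on regular trees goes back to Klein [Kl]; see also [ASW, FHS]. For random trees it was obtained by Keller [Ke], Bordenave [Bo], and Arras and Bordenave [AB]. These results need a tree close to a deterministic one, or an offspring law with small relative fluctuations. The Pólya–point graph has degrees of infinite variance and lies outside both regimes.

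Aizenman and Warzel [AW] found a non-perturbative mechanism, resonant delocalization, governed by the $\ell^1$ growth of the Green function. It has since been used to locate mobility edges [AL]. Their argument uses a random potential with a density, whereas the only disorder in $L_\infty$ is the discrete shape of the tree.

For discrete disorder, Bordiga, Cipolloni and Salvi [BCS] recently showed that the *averaged* adjacency spectral measure of a supercritical Galton–Watson tree has an absolutely continuous component. Such a statement does not give extended states. Indeed, Becker and Oltman [BO] show that infinite percolation clusters of a regular tree can have no absolutely continuous spectrum at all.

### 1.3 Our contribution

For every $m\ge2$, we prove that $L_\infty$ has extended states at almost every point of its spectrum, up to both edges. The spectrum is purely absolutely continuous on an open set of full measure. We know of no earlier result of this kind for a tree with non-perturbative discrete disorder, nor of one for the Pólya–point graph in any energy range.

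The principle that $\ell^1$ growth forces delocalization is due to [AW]. We show that for the normalized Laplacian this growth is deterministic, and that it can be exploited without a random potential. The growing quantity is the amplitude of the sine wave on the associated equilateral metric tree [Ca]. The missing smoothness comes from a theorem of Li [Li]. Our comparison of two solutions of the resolvent recursion adapts the hyperbolic contraction idea of [FHS, KLW].

### 1.4 Organization

Section 2 states the results, and Section 3 sets up the recursion. Sections 4–6 rule out real boundary values of the Green function. Section 7 proves stability in the energy and concludes.

## 2. Model, operators and main result

### 2.1 The graphs and their local limit

Fix $m\ge2$. As in [Kh], $G_2$ consists of two vertices joined by $m$ edges. Vertex $n$ sends $m$ edges to $G_{n-1}$, choosing the endpoints independently and proportionally to degree. Put $W_n=D_n^{-1/2}A_nD_n^{-1/2}$ and $L_n=I-W_n$.

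The local limit of $G_n$ is the Pólya–point graph $(G_\infty,o)$ [BBCS; GHHR, Theorem 1.5]. It is the following tree. Each vertex has a mark $s\in(0,1)$, the square root of its rescaled birth time. A non-root vertex is *old* if its mark is smaller than its parent's, and *young* otherwise.

- Put $l=m$ for an old vertex and $l=m-1$ for a young one. A vertex with mark $s$ has $l$ old children, with independent uniform marks in $(0,s)$. It has $k$ young children, with independent uniform marks in $(s,1)$, with probability $\binom{l+k}{k}s^{l+1}(1-s)^k$.
- The mark of the root has density $2s$. The root has $m$ old children, and $k$ young children with probability $\binom{m-1+k}{k}s^m(1-s)^k$.

These laws come from integrating out the Gamma weights in the usual construction. As a local limit of finite graphs, $(G_\infty,o)$ satisfies the mass transport principle [AlL].

Define $W_\infty$ and $L_\infty=I-W_\infty$ on $\ell^2(G_\infty)$ by the same formulas. Let
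$$g_\infty(o;\lambda)=\langle\delta_o,(L_\infty-\lambda)^{-1}\delta_o\rangle .$$
Let $\mu_o$ be the spectral measure of $L_\infty$ at $\delta_o$, so that $\mu=\mathbb E\mu_o$.

### 2.2 Main result and roadmap

Put $\rho=2\sqrt m/(m+1)$ and $\mathcal I=[1-\rho,1+\rho]$.

**Theorem 2.1.** *For every $m\ge2$ there is a deterministic open set $\mathcal U\subset\mathcal I$, with $\mathcal I\setminus\mathcal U$ Lebesgue-null, such that the following hold.*

1. *The map $\lambda\mapsto g_\infty(o;\lambda)\in L^1(\mathbb P)$ extends continuously from $\mathbb C_+$ to $\mathbb C_+\cup\mathcal U$. For each $\lambda\in\mathcal U$, $\operatorname{Im}g_\infty(o;\lambda)>0$ almost surely.*
2. *Almost surely, $\operatorname{Spec}(L_\infty)=\operatorname{Spec}_{ac}(L_\infty)=\mathcal I$, the spectrum is purely absolutely continuous in $\mathcal U$, and the density of $\mu_o$ is positive almost everywhere on $\mathcal I$.*
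3. *On $\mathcal U$, the measure $\mu$ has a continuous and strictly positive density.*

**Corollary 2.2.** *Let $I\subset\mathcal U$ be a compact interval, and let $(\lambda_i,\phi_i)$ be any orthonormal eigenbasis of $L_n$. Then*
$$\frac1n\sum_{i:\lambda_i\in I}\|\phi_i\|_4^4\longrightarrow0\quad\text{in probability.}$$

Thus all but $o(n)$ of these eigenvectors have vanishing inverse participation ratio.

**Roadmap of the proof.** At almost every energy, the boundary values of the Green functions are either all real or all non-real. Steps 1–3 exclude the first case.

**Step 1: smoothness.** Real boundary values would have laws with densities bounded below. Short products of transfer matrices would then dominate Haar measure on $SL_2(\mathbb R)$.

**Step 2: growth.** The total amplitude of a real solution grows exponentially. For suitable $R$, this produces far more than $R$ paths whose transfer matrix has norm about $R$.

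**Step 3: instability.** Two such paths cancel each other with probability of order $R^{-2}$. So there are many paths with bounded transfer matrix, and they amplify any small imaginary part.

**Step 4: stability.** Non-real boundary values persist in a neighborhood of the energy, with uniform moment bounds.

## 3. The branching structure and the resolvent recursion

### 3.1 Descendant trees

The *type* $\tau$ of a non-root vertex is its mark together with its label, old or young. Write $N_v$ for its number of children. We use three laws for the descendant tree of a vertex:

- $\mathbb P_\tau$, when the type is $\tau$;
- $\mathbf P$, when the mark is uniform and the label is an independent fair coin;
- $\mathbb P_*$, when the vertex is young with mark uniform in $(1/2,1)$.

A *renewal vertex* has mark above $1/2$ and a parent with mark below $1/2$. Its descendant tree has law $\mathbb P_*$, independently of the rest of the tree. For a set $\mathcal B$ of descendant trees, we write $w\in\mathcal B$ if the tree of $w$ belongs to $\mathcal B$.

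The children of a vertex with mark $s$ can be generated as follows. Draw independent uniform marks until $l+1$ of them have fallen below $s$, and discard the last one. We order the children in this way. Given $N_v$, they are exchangeable.

**Lemma 3.1.** *Let $p=\mathbf P(\mathcal B)$, and let $\tau$ have mark $s$.*

(a) *For $f\ge0$, $\mathbb E_\tau\sum_{w\text{ child}}f(w)\le Cs^{-1}\mathbf Ef$. Hence $\mathbf P(\text{some child is in }\mathcal B)\le Cp\log(e/p)$.*

(b) *$\mathbb P_\tau(N\ge2\text{ and more than half of the children are in }\mathcal B)\le16p^2$.*

(c) *$(G_\infty,o)$ has the law of the descendant tree of an old vertex with uniform mark, reweighted by $2m/N\le2$.*

*Proof.* (a) The marks of the children have intensity at most $(m+1)/s$. Integrate $\min(1,Cp/s)$ over $s$.

(b) On this event, exchangeability shows that the first two children both lie in $\mathcal B$ with conditional probability at least $1/4$. The first two draws carry independent trees, each with law at most $2\mathbf P$.

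(c) We have $2s\binom{m-1+k}{k}s^m(1-s)^k=\frac{2m}{m+k}\binom{m+k}{k}s^{m+1}(1-s)^k$. ∎

**The first-child path.** Let $v_1$ have mark $s_1$ and a parent with mark $s_0$. Let $v_{i+1}$ be the first child of $v_i$, and call the other children of $v_i$ its *side children*. The marks $s_2,s_3,\dots$ are independent and uniform. Given the marks, the families of side children are independent. That of $v_i$ follows the rule of Section 2.1 with
$$l=m-\mathbf 1\{s_{i-1}<s_i\}-\mathbf 1\{s_{i+1}<s_i\}.\tag{3.1}$$
By exchangeability, summing over all descending paths $v_1,\dots,v_{j+1}$ amounts to weighting the first-child path by $N_{v_1}\cdots N_{v_j}$.

**Lemma 3.2 (Zero–one law).** *Suppose that $u$ takes values in $[0,1]$ and that $u(\tau)\le\mathbb E_\tau\prod_{w\text{ child}}u(\tau_w)$ for almost every $\tau$. Then $u=0$ a.e. or $u=1$ a.e.*

*Proof.* Take $s_0,s_1$ independent and uniform. Let $V_i$ be the product of $u$ over the side children of $v_i$. Iterating the hypothesis gives $\mathbb Eu(\tau_{v_1})\le\mathbb E\prod_{i\le 3n}V_i\le(\mathbb EV_1)^n$, since $V_1,V_4,\dots$ are i.i.d. Every type occurs among side children with positive density. So $\mathbb EV_1<1$ unless $u=1$ a.e. ∎

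### 3.2 The recursion

**Lemma 3.3.** *$\|W_\infty\|\le\rho$.*

*Proof.* For a child $w$ of $v$, use $2|f_vf_w|\le t_wf_v^2+t_w^{-1}f_w^2$, with $t_w=m^{-1/2}$ if $w$ is old and $t_w=\rho$ if $w$ is young. Consider a vertex with $k$ young children. Its total coefficient is

- $2\sqrt m+k\rho=\rho(m+1+k)$ if it is old;
- $\rho^{-1}+(m-1)m^{-1/2}+k\rho\le\rho(m+k)$ if it is young (the inequality reduces to $(m-1)^2\ge0$);
- $\sqrt m+k\rho\le\rho(m+k)$ if it is the root.

So $|\langle f,A_\infty f\rangle|\le\rho\langle f,D_\infty f\rangle$ for finitely supported $f$. ∎

Let $W^{(v)}$ be the restriction of $W_\infty$ to the descendant tree of a non-root vertex $v$, whose degree is $d_v=N_v+1$. For $z\in\mathbb C_+$ put
$$\zeta_v=d_v^{-1}\langle\delta_v,(z-W^{(v)})^{-1}\delta_v\rangle,\qquad x_v=z-\zeta_v,\qquad S_v=\sum_{w\text{ child of }v}x_w .$$
Then $Y_v:=\operatorname{Im}x_v\ge\operatorname{Im}z$. We drop the subscript for the top vertex of a descendant tree. Schur's formula gives
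$$\zeta_v^{-1}=zd_v-\sum_w\zeta_w=z+S_v,\qquad g(z):=\langle\delta_o,(z-W_\infty)^{-1}\delta_o\rangle=\frac{d_o}{S_o}.\tag{3.2}$$
Note that $g_\infty(o;1-\bar z)=\overline{g(z)}$.

Let matrices act by Möbius transformations, and set
$$H_a=\begin{pmatrix}z&z(z+a)-1\\1&z+a\end{pmatrix}=H_0\begin{pmatrix}1&a\\0&1\end{pmatrix}.$$
Then $\det H_a=1$ and $x_v=H_0S_v$. Along a descending path, let $a_i=S_{v_i}-x_{v_{i+1}}$ be the sum of $x$ over the side children of $v_i$. We obtain
$$x_{v_1}=Tx_{v_{j+1}},\qquad T=H_{a_1}\cdots H_{a_j}.\tag{3.3}$$

We measure the distance from the real line by $h(x)=\operatorname{Im}x/(1+|x|^2)$, and write $h_v=h(x_v)$.

A vertex has a single child only when $m=2$. That child is then old, so it has at least two children. Put $v^*=v$ if $N_v\ge2$, and let $v^*$ be the only child of $v$ otherwise.

**Lemma 3.4.** *Suppose that (3.2) holds with $r\le|z|\le1$, and put $K=4/r$. If $|x_w|>K/2$, then $|S_{w^*}|\le K$.*

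*Proof.* We have $|z+S_w|=|z-x_w|^{-1}\le r$, so $|S_w|\le2$. If $w^*\ne w$, then $x_{w^*}=S_w$. Hence $|z-x_{w^*}|\ge2|z|-r\ge r$, and $|S_{w^*}|\le1+1/r$. ∎

### 3.3 Regular energies

Call $E\in(-\rho,\rho)\setminus\{0\}$ *regular* if two conditions hold:

- $\mathbf P$-almost surely, $\zeta(E+i0)$ and $x(E+i0)$ exist and are finite and nonzero;
- these boundary values satisfy $\mathbf E[|x|^{1/2}+|S|^{1/2}]<\infty$.

Almost every $E\in(-\rho,\rho)$ is regular. The first condition follows from Fubini's theorem, since $-\zeta$ and $x$ are Herglotz functions. For the second, $\zeta_v$ and $N_v^{-1}\sum_w\zeta_w$ are Cauchy transforms of measures of mass at most one. By the weak $L^1$ inequality, their boundary values $F$ satisfy $\int_{-1}^1|F|^{1/2}\le C$. Also $\mathbf EN^{1/2}<\infty$.

At a regular energy, (3.2) holds at all descendants, by Lemma 3.1(a). Thus $Y_v=|\zeta_v|^2\sum_wY_w$. Lemma 3.2, applied to $u(\tau)=\mathbb P_\tau(Y=0)$, shows that $Y=0$ almost surely or $Y>0$ almost surely.

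**Proposition 3.5.** *At every regular energy, $Y>0$ $\mathbf P$-almost surely.*

Sections 4–6 prove this by contradiction. **In those sections $E$ is a fixed regular energy at which $x$ is almost surely real.** All quantities are evaluated at $z=E$ unless stated otherwise, and constants may depend on $E$.

## 4. Smoothness of real boundary values

### 4.1 Fourier decay

We use the following special case of [Li, Theorem 1.5]. Let $\kappa$ be a probability measure on $SL_2(\mathbb R)$ whose support generates a Zariski dense subgroup. Assume that $\int\|T\|^\varepsilon d\kappa<\infty$ for some $\varepsilon>0$. Let $\nu$ be the stationary measure of $\kappa$ on the circle $\mathbb P^1=\mathbb R\cup\{\infty\}$. Then for smooth real $f$ with compact support in $\mathbb R$,
$$\int e^{i\xi x}f(x)\,\nu(dx)=O(|\xi|^{-\varepsilon'})\quad\text{for some }\varepsilon'>0.\tag{4.1}$$

**Lemma 4.1.** *Let $\nu_*$ be the law of $x$ under $\mathbb P_*$. Some convolution power of $\nu_*$ dominates a positive multiple of Lebesgue measure on an interval.*

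*Proof.* Under $\mathbb P_*$, follow the first-child path to its first renewal vertex $v_{j+1}$ below $v_1$. Here $j\ge2$, and $j$ has an exponential tail. In (3.3), $x_{v_{j+1}}$ has law $\nu_*$ and is independent of $T$. So $\nu_*$ is stationary for the law of $T$.

*Moments.* The tree of each $v_i$ has law at most $4\mathbf P$. Regularity of $E$ therefore gives $\mathbb E\|H_{a_i}\|^{1/2}\le C$. The variables $a_i$ in each residue class modulo $3$ are independent. By the Hölder and Jensen inequalities, for $\varepsilon\le1/12$,
$$\mathbb E\|H_{a_1}\cdots H_{a_n}\|^{2\varepsilon}\le C^{4\varepsilon n}.$$
Cauchy–Schwarz and the tail of $j$ give $\mathbb E\|T\|^\varepsilon<\infty$ for small $\varepsilon$.

*Zariski density.* Given the marks, the $a_i$ are independent. None of them is constant, because $v_i$ may have zero or one young side child, and $x\ne0$. Varying $a_1$ alone, or $a_j$ alone, shows that the group generated by the support contains elements $H_aH_{a'}^{-1}$ and $H_{b'}^{-1}H_b$ with $a\ne a'$ and $b\ne b'$. These are nontrivial unipotents with the distinct fixed points $E$ and $\infty$. They generate a Zariski dense subgroup.

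Apply (4.1) with $0\le f\le1$ and $\int f\,d\nu_*>0$. A high convolution power of $f\nu_*$ has an integrable Fourier transform, and hence a nonzero continuous density. ∎

### 4.2 Lower bounds on densities

**Lemma 4.2.** (a) *For almost every $\tau$, the law of $x$ under $\mathbb P_\tau$ is absolutely continuous.*

(b) *For an old vertex with mark uniform in $(0,1/2)$, the law of $x$ dominates a positive multiple of arc length on $\mathbb P^1$.*

*Proof.* Take $k$ such that $\nu_*^{*k}$ has the property in Lemma 4.1. Consider an old vertex with mark in $(1/4,1/2)$. With probability bounded below, its old children have marks below $1/4$, and it has exactly $k$ young children, all renewal vertices. On this event, the law of $S$ does not depend on the mark, and it has $\nu_*^{*k}$ as a convolution factor.

(a) Let $u(\tau)$ be the mass of the singular part of the law of $x$. The singular mass of a convolution is at most the product of the singular masses, and Möbius maps preserve singular mass. So Lemma 3.2 applies. The first paragraph shows that $u$ is not almost everywhere $1$.

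(b) Let $\mathcal O$ be the set of $\xi\in\mathbb P^1$ with the following property: there are a neighborhood of $\xi$ and constants $c,\delta>0$ such that, for almost every $s\in(1/2-\delta,1/2)$, the law of $x$ for an old vertex with mark $s$ dominates $c$ times arc length on that neighborhood. The set $\mathcal O$ is open, and it is nonempty by the first paragraph. Moreover,
$$\xi_1,\dots,\xi_m\in\mathcal O,\ \text{at most one of them infinite}\quad\Longrightarrow\quad H_0(\xi_1+\dots+\xi_m)\in\mathcal O.\tag{4.2}$$
To see this, take a common $\delta$ and $s>1/2-\delta/2$. Require that there be no young children, and that all $m$ old children have marks in $(1/2-\delta,1/2-\delta/2)$. This event has probability bounded below.

The Möbius map $\varphi(\xi)=H_0(m\xi)$ has normalized trace $2E/\rho\in(-2,2)$. It is therefore conjugate to a nontrivial rotation. By (4.2), the closure $\overline{\mathcal O}$ is mapped into itself by $\varphi$. Since rotations are recurrent, $\varphi(\overline{\mathcal O})=\overline{\mathcal O}$.

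Applying (4.2) again, $\overline{\mathcal O}\cap\mathbb R$ contains the mean of any $m$ of its points. So it is an interval, and $\overline{\mathcal O}$ is an arc with nonempty interior. An arc invariant under a nontrivial rotation is the whole circle.

Thus $\mathcal O$ is open and dense, and every real number is a sum of $m$ of its points. By (4.2), $\mathcal O$ contains $H_0\mathbb R=\mathbb P^1\setminus\{E\}$. In particular it contains $\infty$, and then also $H_0\infty=E$. Compactness finishes the proof. ∎

**Lemma 4.3 (Connecting paths).** *Let $\varepsilon\in(0,1/4)$, and let $\mathcal K\subset SL_2(\mathbb R)$ be compact. On the first-child path, condition on $s_0,s_1,s_8,s_9$, with $s_1,s_8\ge\varepsilon$. Then the law of $H_{a_1}\cdots H_{a_8}$ dominates $c$ times Haar measure on $\mathcal K$, where $c=c(\varepsilon,\mathcal K)>0$.*

*Proof.* Require $1/2<s_2<\dots<s_7$. For $i\in\{1,2,7,8\}$, the variable $a_i$ is bounded with probability bounded below. Indeed, we can require that all side children be old with marks below $\varepsilon$.

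For $3\le i\le6$, (3.1) gives $m-1\ge1$ old side children. Require that their marks be below $1/2$ and that there be no young side children. Lemma 4.2(b) then shows that the law of $a_i$ has a density bounded below on each bounded interval, uniformly in the marks.

It remains to check that a product of four such factors dominates Haar measure on compact sets. The change of variable $\zeta=E-x$ conjugates $H_a$ to $B_b=\begin{pmatrix}0&1\\-1&b\end{pmatrix}$, where $b=2E+a$. The product $M=B_{b_1}B_{b_2}B_{b_3}$ has entries
$$M_{11}=-b_2,\qquad M_{12}=b_2b_3-1,\qquad M_{21}=1-b_1b_2 .$$
So it maps $\{b_2\ne0\}$ diffeomorphically onto $\{M_{11}\ne0\}$. For any $M$, we have $(MB_b^{-1})_{11}\ne0$ for all but at most one $b$. Hence a fourth factor gives a density bounded below near every point of the group. ∎

## 5. Growth of amplitudes

### 5.1 A deterministic inequality

Put $\sigma=\sqrt{1-E^2}$, $\omega(x)=\sqrt{x^2+\sigma^2}$ and $K=4/|E|$. A direct computation gives $|E+S_v|\,\omega(x_v)=\omega(S_v)$.

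For a descending path from $v=v_1$ to $w=v_{j+1}$, define the *amplitude*
$$\alpha(v,w)=\prod_{i=1}^j\frac{\omega(x_{v_{i+1}})}{\omega(S_{v_i})}.$$
The preceding identity shows that $\alpha(v,w)$ is the ratio of the norms of $X=(x_w,1)$ and $TX$, for the norm $\sqrt{p^2+\sigma^2q^2}$ on vectors $(p,q)$. In the Euclidean norm,
$$\alpha(v,w)\le\sigma^{-1}|X|/|TX|.\tag{5.1}$$

The triangle inequality for the plane vectors $(x_w,\sigma)$ gives the key estimate
$$\sum_{w\text{ child of }v}\alpha(v,w)\ge\Big(\frac{S_v^2+N_v^2\sigma^2}{S_v^2+\sigma^2}\Big)^{1/2}\ge1.\tag{5.2}$$

Call $v$ *open* if $N_v\ge2$ and $|S_v|\le KN_v$. At an open vertex, the left side of (5.2) is at least $1+c$, and each child has amplitude at least $\sigma/((K+1)N_v)$.

**Lemma 5.1.** *Within three generations of any vertex $v$, counting $v$ itself, there is a set of open vertices, none an ancestor of another, with total amplitude at least $1/3$. Consequently, for $n\ge4$, the total amplitude $n$ generations below $v$ is at least $e^{cn}$.*

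*Proof.* Since $\alpha(v,v^*)=1$, we may replace $v$ by $v^*$. If $v$ is open, take $\{v\}$. Otherwise $|S_v|>KN_v$. The children with $|x_w|>K/2$ then satisfy $\sum|x_w|\ge|S_v|/2\ge\omega(S_v)/3$. For each of them, $w^*$ is open by Lemma 3.4. Take these vertices $w^*$.

By (5.2), total amplitude never decreases from one generation to the next, and it gains a fixed proportion at open vertices. So it is multiplied by at least $1+c/3$ every four generations. ∎

### 5.2 Reaching typical vertices

The amplitude could in principle concentrate on hubs or other rare vertices. The next lemma deals with this.

**Lemma 5.2.** *There are $\delta_0,c>0$ such that, if $\mathbf P(\mathcal G^c)\le\delta_0$, then with $\mathbf P$-probability tending to one as $n\to\infty$:*

(i) *the vertices of $\mathcal G$ in generations $n$ to $2n$ have total amplitude at least $e^{cn}$;*

(ii) *every path from the top vertex of length at most $2n$ has $\|T\|\le e^{n^4}$.*

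*Proof.* Let $b=\sigma/(6(K+1))$. Let $\mathcal B_k$ be the set of $v$ such that the vertices of $\mathcal G$ within $4k$ generations of $v$ have total amplitude less than $b^k$. Put $p_k=\mathbf P(\mathcal B_k)$, so that $p_0\le\delta_0$.

Suppose that every open vertex within three generations of $v$ has at least half of its children outside $\mathcal B_k$. By Lemma 5.1, the total amplitude in the definition of $\mathcal B_{k+1}$ is then at least
$$\frac13\cdot\frac12\cdot\frac{\sigma}{K+1}\,b^k=b^{k+1}.$$
So $v\notin\mathcal B_{k+1}$. Apply Lemma 3.1(b), and then Lemma 3.1(a) up to three times, using $p\log(e/p)\le Cp^{0.9}$. This gives $p_{k+1}\le Cp_k^{1.45}$. For small $\delta_0$, it follows that $p_k\le\exp(-1.4^k)$.

Iterating Lemma 3.1(a) also shows that a set of probability at most $e^{-n^2}$ meets the first $2n$ generations with probability at most
$$(2n+1)(Cn^2)^{2n}e^{-n^2}=o(1).$$
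Apply this to $\mathcal B_k$ with $k=\lceil2\log n/\log1.4\rceil$. With high probability no vertex of generation $n$ lies in $\mathcal B_k$. Since $b^k\ge n^{-C}$, Lemma 5.1 gives (i), with a smaller $c$. For (ii), apply the same bound to the set $\{|x|+|S|>e^{3n^2}\}$, using regularity of $E$. ∎

### 5.3 Counting transfer matrices

Take $s_0,s_1$ independent and uniform. Let $\Lambda_j(\cdot)$ be the expected number of descending paths $v_1,\dots,v_{j+1}$ with a given property.

**Proposition 5.3.** *There are $\varepsilon\in(0,1/4)$ and $c>0$ such that, for every large $n$, some $j\in[n,2n]$ and $R\ge1$ satisfy*
$$\Lambda_j\big(s_0\ge\varepsilon,\ s_{j+1}\ge\varepsilon,\ R\le\|T\|<2R\big)\ge e^{cn}R.$$

*Proof.* Let $\mathcal G$ consist of the vertices $w$ with mark at least $\varepsilon$ such that the density of $x$ under $\mathbb P_{\tau_w}$, with respect to arc length, is at most $1/\varepsilon$ at the point $x_w$. By Lemma 4.2(a), $\mathbf P(\mathcal G^c)\le\delta_0$ for small $\varepsilon$.

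Given the marks and the side branches of a path, its endpoint $w$ carries a tree with law $\mathbb P_{\tau_w}$. By (5.1), the conditional expectation of $\alpha(v_1,w)\mathbf 1\{w\in\mathcal G\}$ is at most
$$C\int_{|X|=1}\frac{dX}{|TX|}\le C\,\frac{1+\log\|T\|}{\|T\|}.$$
The tree of $v_1$ has law at most $2\mathbf P$, so Lemma 5.2 applies to it. We obtain
$$\sum_{j=n}^{2n}\int\|T\|^{-1}\,\mathbf 1\{s_0,s_{j+1}\ge\varepsilon,\ \|T\|\le e^{n^4}\}\,d\Lambda_j\ge\frac{e^{cn}}{Cn^4}.$$
There are $O(n^5)$ choices of $j$ and of a dyadic range for $\|T\|$. Choose the largest term and decrease $c$. ∎

## 6. Instability of real boundary values

### 6.1 Many paths with bounded transfer matrix

Write $T_w$ for the matrix (3.3) of the path from the top vertex to $w$.

**Proposition 6.1.** *For every compact $\mathcal K\subset SL_2(\mathbb R)$ and every $A>0$, there is $J$ such that*
$$\mathbb E_*\#\{\text{renewal vertices }w\text{ in generation }J:\ T_w\in\cdot\,\}\ge A\cdot\mathrm{Haar}|_{\mathcal K}.$$

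*Proof.* Take $j$ and $R$ from Proposition 5.3, and put $J=24+2j$. Split the path into blocks of lengths $8,j,8,j,8$, so that
$$T_w=M_1T'M_2T''M_3.$$
Condition on all marks except the six interior marks of each short block. The five blocks are then independent, by (3.1). The two long blocks depend on disjoint sets of marks.

Require the event of Proposition 5.3 for both long blocks. Require also $1/4<s_J<1/2<s_{J+1}$, which makes $w$ a renewal vertex. Discard the weights $N_{v_i}\ge1$ on the short blocks. These requirements have total weight at least $\frac18e^{2cn}R^2$, and Lemma 4.3 applies to each of $M_1,M_2,M_3$.

Up to orthogonal factors on both sides, $T'=\operatorname{diag}(1/r',r')$ and $T''=\operatorname{diag}(r'',1/r'')$, with $r',r''\in[R,2R)$. For these diagonal matrices, $T'MT''$ is bounded by an absolute constant whenever $\|M\|\le3$ and $|M_{21}|\le R^{-2}$. The set of such $M$ has Haar measure at least $c'R^{-2}$.

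Thus $T'M_2T''M_3$ lies in a fixed compact set with total weight at least $c''e^{2cn}$, where $c''$ does not depend on $n$. Finally, $M_1$ dominates Haar measure on any prescribed compact set. By invariance of Haar measure, the measure in the statement dominates $c'''e^{2cn}\,\mathrm{Haar}|_{\mathcal K}$. Take $n$ large. ∎

### 6.2 Proof of Proposition 3.5

Let $T_w^\eta$ be the transfer matrix at $z=E+i\eta$. It converges almost surely to $T_w$ as $\eta\downarrow0$.

If $(p',q')=H_a(p,q)$, then
$$\operatorname{Im}(p'\overline{q'})=\operatorname{Im}(p\bar q)+\eta|q'|^2+\operatorname{Im}(z+a)|q|^2\ge\operatorname{Im}(p\bar q).$$
So, for $x\in\mathbb C_+$ and the unit vector $X$ proportional to $(x,1)$,
$$h(T_w^\eta x)\ge h(x)/|T_w^\eta X|^2.\tag{6.1}$$

By compactness, there are finitely many real unit vectors $X_i$ and a number $t_1>0$ with the following property. Whenever $h(x)\le50t_1$, the vector $X$ is within $1/100$ of a unimodular multiple of some $X_{i(x)}$. For other $x$, put $i(x)=1$. The sets
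$$\mathcal K_i=\{M:\ \|M\|\le4,\ |MX_i|\le1/2\}$$
have positive Haar measure.

Suppose that $h(x)>t$ with $t\le t_1$, that $T_w\in\mathcal K_{i(x)}$, and that $\|T_w^\eta-T_w\|\le1/10$. Then
$$h(T_w^\eta x)>2t.\tag{6.2}$$
Indeed, if $h(x)\le50t_1$, then $|T_w^\eta X|\le0.64$. Otherwise $|T_w^\eta X|\le4.1$. In both cases (6.1) gives (6.2).

By Proposition 6.1, choose $J$ so that, for every $i$, the expected number of renewal vertices in generation $J$ with $T_w\in\mathcal K_i$ exceeds $3$. By monotone convergence and Fatou's lemma, there are $Q$ and $\eta_0$ such that, for $\eta<\eta_0$, these expectations are still at least $3$ under two further restrictions:

- generation $J$ has at most $Q$ vertices;
- $\|T_w^\eta-T_w\|\le1/10$.

Neither $T_w$ nor these restrictions depend on the descendant tree of the renewal vertex $w$.

Fix $\eta<\eta_0$. Put $F(t)=\mathbb P_*\big(h(x(E+i\eta))>t\big)$ and $p=Q^{-2}$. Suppose that $F(t)\ge p$ for some $t\le t_1$. Choose a set $\mathcal A$ of descendant trees on which $h>t$, with $\mathbb P_*(\mathcal A)=p$.

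Let $V$ count the renewal vertices $w\in\mathcal A$ in generation $J$ that satisfy both restrictions and $T_w\in\mathcal K_{i(x_w(E+i\eta))}$. The trees of these renewal vertices are independent with law $\mathbb P_*$. Therefore
$$\mathbb E_*V\ge3p,\qquad \mathbb E_*V(V-1)\le Q^2p^2=p.$$
By (6.2) and Bonferroni's inequality,
$$F(2t)\ge\mathbb P_*(V\ge1)\ge3p-p/2\ge p.$$

Since $F(t)\to1$ as $t\downarrow0$, iteration gives $F(t_1)\ge p$. This holds for every $\eta<\eta_0$. But $x(E+i\eta)$ converges almost surely to a real number, so $F(t_1)\to0$. This contradiction proves Proposition 3.5. ∎

## 7. Stability and pure absolute continuity

### 7.1 A moment bound

**Lemma 7.1.** *For each $r\in(0,1)$ there is $\delta>0$ with the following property. Let $z\in\mathbb C_+$ satisfy $r\le|z|\le1$ and $\mathbf P(h<1/t_0)\le\delta$. Then $\mathbf Eh^{-9/10}$ and $\mathbb E|g(z)|^{3/2}$ are bounded in terms of $m$, $r$ and $t_0$ only.*

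*Proof.* Constants in this proof depend only on $m$ and $r$. Put
$$U_v=\frac{N_{v^*}}{\operatorname{Im}S_{v^*}},\qquad \mathsf M=\sup_\tau\|U\|_{L^{3/2}(\mathbb P_\tau)},\qquad \mathsf A=\mathbf Eh^{-9/10}.$$
Note that $\mathsf M\le1/\operatorname{Im}z<\infty$.

**Step 1: bounding $\mathsf A$ by $\mathsf M$.** The recursion gives $h_v^{-1}\le C(1+|S_v|^2)/\operatorname{Im}S_v$. In particular $h_v^{-1}\le Ch_{v^*}^{-1}$. Call a child $w$ *large* if $|x_w|>K/2$, where $K=4/r$. By Lemma 3.4, large children satisfy $h_w^{-1}\le CU_w$. By Cauchy–Schwarz,
$$|S_v|^2\le CN_v^2+2\operatorname{Im}S_v\sum_{w\text{ large}}h_w^{-1}.$$
Hence, when $N_v\ge2$,
$$h_v^{-1}\le C\Big(N_vU_v+\sum_wU_w\Big).$$
Under $\mathbb P_\tau$, the right side has mean at most $C\mathsf M/s$. This uses Lemma 3.1(a), Hölder's inequality and $\|N\|_{L^3}\le C/s$. Jensen's inequality and integration over $s$ give
$$\mathsf A\le C\mathsf M^{9/10}.$$
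The case $N_v=1$ is included by passing to $v^*$, since the tree of a first child has law at most $2\mathbf P$.

**Step 2: bounding $\mathsf M$ by $\mathsf A$.** If $U_v>t$, then more than half of the children of $v^*$ have $h_w\le Y_w<2/t$. By Lemma 3.1(b), for $t\ge2t_0$,
$$\mathbb P_\tau(U>t)\le32\min\big(\delta,\ \mathsf A(2/t)^{9/10}\big)^2.$$
Integrating, and using Step 1,
$$\mathsf M^{3/2}\le(2t_0)^{3/2}+C\delta^{1/3}\mathsf A^{5/3}\le(2t_0)^{3/2}+C\delta^{1/3}\mathsf M^{3/2}.$$
For small $\delta$ this bounds $\mathsf M$, and hence $\mathsf A$.

Finally, $|g|\le d_o/\operatorname{Im}S_o$. So $\mathbb E|g|^{3/2}\le2\mathsf M^{3/2}$ by Lemma 3.1(c). ∎

### 7.2 Uniqueness of non-real limits

**Lemma 7.2.** *Let $z_k,z_k'\in\mathbb C_+$ converge to the same real point. Suppose that both moments in Lemma 7.1 stay bounded along both sequences. Then $\Delta:=\zeta(z_k)-\zeta(z_k')\to0$ in $\mathbf P$-probability.*

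*Proof.* We suppress $k$, and use primes for values at $z'$. The bound on $\mathbf Eh^{-9/10}$ makes $x$ and $x'$ tight in the open half-plane $\mathbb C_+$.

**Step 1: mass transport.** For an edge $uv$ of $G_\infty$, define $\zeta_{v\to u}$, $Y_{v\to u}$ and $\Delta_{v\to u}$ by regarding $u$ as the parent of $v$. Send from $v$ to $u$ the mass
$$\frac{|\Delta_{v\to u}|\sqrt{Y_{u\to v}Y'_{u\to v}}}{|1-\zeta_{u\to v}\zeta_{v\to u}|\,|1-\zeta'_{u\to v}\zeta'_{v\to u}|}.$$
Index the children of $o$ by $i$ and $j$. From (3.2),
$$1-\zeta_i\zeta_{o\to i}=S_o\zeta_{o\to i},\qquad Y_{o\to i}\ge|\zeta_{o\to i}|^2\sum_{j\ne i}Y_j,$$
$$\Delta_{o\to i}=\zeta_{o\to i}\zeta'_{o\to i}\Big(\sum_{j\ne i}\Delta_j+d_o(z'-z)\Big).$$
Put $\beta_i=\sqrt{Y_iY_i'}/|S_oS_o'|$. By Cauchy–Schwarz, $d_o\sum_i\beta_i\le|gg'|^{1/2}$. So the root sends at most
$$\sum_i\beta_i\Big|\sum_{j\ne i}\Delta_j\Big|+|z-z'|\,|gg'|^{1/2},$$
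which is bounded for fixed $k$. By Cauchy–Schwarz again, it receives at least $\sum_i\beta_i\sum_{j\ne i}|\Delta_j|$. The mass transport principle gives
$$\mathbb E\sum_i\beta_i\Big(\sum_{j\ne i}|\Delta_j|-\Big|\sum_{j\ne i}\Delta_j\Big|\Big)\le|z-z'|\,\mathbb E|gg'|^{1/2}\longrightarrow0.$$

By tightness, each bracket tends to zero in probability. Under $\mathbf P$, the law of the family of children of the top vertex is absolutely continuous with respect to that of the children of $o$ with one removed. Therefore
$$\sum_w|\Delta_w|-\Big|\sum_w\Delta_w\Big|\longrightarrow0\quad\text{in }\mathbf P\text{-probability},\tag{7.1}$$
where $w$ runs over the children.

**Step 2: the limit.** Pass to a subsequence along which the marked tree, decorated with $(\zeta_v,\zeta_v')$, converges in law under $\mathbf P$ and under $\mathbb P_*$. Renewal vertices keep their independence property. In the limit:

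- $\operatorname{Im}\zeta_v<0$ and $\operatorname{Im}\zeta_v'<0$;
- $\Delta_v=\zeta_v\zeta_v'\sum_w\Delta_w$;
- by (7.1), the nonzero values of $\Delta$ among siblings have the same argument.

Suppose that $\Delta\ne0$ with positive probability at a renewal vertex. Two renewal siblings are independent, so the argument of $\Delta$ on this event is a constant $\theta$.

With positive probability, there are a vertex $u$ and a child $v$ of $u$, both with marks below $1/2$, each having a renewal child with $\Delta\ne0$. The sum of $\Delta$ over the children of $v$ is then nonzero with argument $\theta$. So $\Delta_v\ne0$, and $\Delta_v$ also has argument $\theta$, by comparison with its renewal sibling. This forces $\zeta_v\zeta_v'>0$, which is impossible for two points of the open lower half-plane.

Hence $\Delta=0$ at renewal vertices. The last two properties above then give $\Delta=0$ at all their descendants. Under $\mathbb P_*$, the tree of the vertex $v_3$ on the first-child path has a law equivalent to $\mathbf P$. So $\Delta\to0$ in $\mathbf P$-probability along the subsequence. Every subsequence has such a further subsequence, which proves the lemma. ∎

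### 7.3 Proof of Theorem 2.1

Let $E$ be regular, and take $\delta$ from Lemma 7.1 with $r=|E|/2$. By Proposition 3.5, there is $t_0$ with $\mathbf P\big(h(x(E))<2/t_0\big)<\delta$.

Let $\chi:[0,\infty)\to[0,1]$ be continuous, equal to $1$ on $[0,1/t_0]$ and to $0$ on $[2/t_0,\infty)$. Put $f(z)=\mathbf E\chi(h(x(z)))$. This function is continuous on $\mathbb C_+$, and $f(E+i\eta)\to f(E)<\delta$.

If $z_k\to E$ with $f(z_k)\le\delta$, then Lemmas 7.1 and 7.2, with $z_k'=E+i/k$, give $f(z_k)\to f(E)$. So $f$ omits the value $\delta$ on a small open half-disc centered at $E$. By connectedness, $f<\delta$ throughout that half-disc, and Lemma 7.1 holds uniformly on it. Let $I_E\subset(-\rho,\rho)$ be its open diameter, and set
$$\mathcal U=\bigcup_{E\text{ regular}}(1-I_E).$$
This set is open and has full measure in $\mathcal I$.

*Part 1.* By Lemma 7.2, $x(z)$ converges in probability as $z$ tends to any point of $I_E$. By tightness, the limit lies in $\mathbb C_+$. So $g=d_o/S_o$ converges in probability to a limit with negative imaginary part. The uniform $L^{3/2}$ bound upgrades this to convergence in $L^1$. Now use $g_\infty(o;1-\bar z)=\overline{g(z)}$.

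*Part 3.* This follows from Part 1 by Stieltjes inversion.

*Part 2.* Let $I\subset I_E$ be a compact interval. By Fatou's lemma, almost surely
$$\liminf_{\eta\downarrow0}\int_I|g(t+i\eta)|^{3/2}\,dt<\infty .$$
Weak compactness in $L^{3/2}$ shows that $\mu_o$ is absolutely continuous on the interior of $1-I$; this is Klein's criterion [Kl]. Countably many such intervals cover $\mathcal U$. By mass transport, an almost sure property of the root holds at every vertex. So the spectrum is purely absolutely continuous in $\mathcal U$.

By Proposition 3.5 and Fubini's theorem, almost surely the density of $\mu_o$ is positive almost everywhere on $\mathcal I$. Hence $\mathcal I\subset\operatorname{Spec}_{ac}(L_\infty)$. Lemma 3.3 gives $\operatorname{Spec}(L_\infty)\subset\mathcal I$. ∎

### 7.4 Proof of Corollary 2.2

Let $\mu_{n,v}$ be the spectral measure of $L_n$ at $\delta_v$, and let $\Gamma=\{(t,t):t\in I\}$. Then
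$$\sum_{i:\lambda_i\in I}|\phi_i(v)|^4\le(\mu_{n,v}\otimes\mu_{n,v})(\Gamma).$$
For a uniform vertex $v$, the random measure $\mu_{n,v}$ converges in law to $\mu_o$, because its moments are local functions of the graph. Since $\Gamma$ is closed, the map $\nu\mapsto(\nu\otimes\nu)(\Gamma)$ is bounded and upper semicontinuous. Therefore
$$\limsup_n\ \mathbb E\,\frac1n\sum_{i:\lambda_i\in I}\|\phi_i\|_4^4\le\mathbb E(\mu_o\otimes\mu_o)(\Gamma)=0,$$
by Part 2 of Theorem 2.1. Markov's inequality concludes the proof. ∎

**Remark 7.3 (The exceptional set).** We do not identify the closed null set $\mathcal I\setminus\mathcal U$, and we do not determine whether $\mu$ charges it. The point $\lambda=1$ is excluded from $\mathcal U$ by construction. It remains open whether $L_\infty$ has any singular spectrum away from that point.
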